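# Local Computation Characterizes Gaussian Belief Functions among Estimates with Symmetric Error Bars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A belief about a linear space of variables is described by a linear estimate and a symmetric error bar, which need only be continuous and homogeneous. We consider families of such beliefs, over an unlimited supply of variables, that are closed under marginalization and contain all linear equations and some uncertain belief. Combination is assumed to be defined exactly when certainties do not conflict, and to ignore vacuous beliefs. The Shafer-Shenoy axioms are then shown to have a single solution: the family consists of all Gaussian belief functions, and the rule is Dempster's. No probability model, and no continuity or invariance of the rule, is assumed. When error bars are replaced by arbitrary symmetric descriptions of uncertainty, the estimates are shown to follow the Kalman formulas for a possibly nonsymmetric covariance, provided that two different uncertain estimates of a variable are always pooled to a value strictly between them.

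## 1. INTRODUCTION

Dempster (1990) treated the equations, observations and disturbances of a linear model as belief functions, and recovered the Kalman filter by combining them in a join tree. Shafer (1992) described these Gaussian belief functions without coordinates. Liu (1995) proved that they satisfy the axioms of Shenoy and Shafer (1990), which make join-tree computation exact.

This work shows that the Gaussian theory permits local computation, and it leaves open whether any competing theory does. There are many competitors. Schweppe (1968) propagates bounding ellipsoids, Julier and Uhlmann (1997) combine estimates by covariance intersection, and Sornette and Ide (2001) replace standard deviations by the scales of stable laws. Each reports an estimate with an error bar, and the axioms mention neither probabilities nor squares.

This article proves a converse of Liu's theorem. We keep his certainty space, belief space, label and linear estimate. We replace the standard deviation by any continuous, homogeneous, symmetric error function, and we leave both the family of beliefs and the rule of combination unknown. Suppose that new variables are always available, and that the family is closed under marginalization and contains the linear equations and some uncertain belief. Suppose also that vacuous beliefs are neutral, and that combination fails exactly when certainties conflict. Theorem 2 says that the axioms then force Gaussian belief functions and Dempster's rule. Thus the existence of covariances, the addition of errors in quadrature and inverse-variance weighting all follow from the axioms. Theorem 1 allows any symmetric description of uncertainty. Under one further condition, that pooled estimates lie strictly between the original ones, it recovers the Kalman formulas with a covariance that need not be symmetric.

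Earlier characterizations begin with a given class of objects. On finite frames, Wilson (1993) derives Dempster's rule from assumptions about the sources of evidence, and Pichon and Denœux (2008) single out its unnormalized form, among uninorm-based rules, by the distributivity axiom. Nishio and Ando (1976) characterize parallel addition of positive operators, so the quadratic structure is present from the start. Csiszár (1991) obtains least squares from regularity, locality and invariance postulates on the selection of a point satisfying linear constraints. Closest in form is the work of Gardner *et al.* (2013). They show that in dimension at least two, with three trivial exceptions, the continuous, linearly covariant, associative operations on origin-symmetric compact convex sets are the $L_p$ additions. Here invariance is deduced, continuity of the rule is not needed, and the presence of estimates selects both the exponent 2 and the ellipsoids.

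Some devices in the proof are classical. The comparison of two copies in Lemma 4 is suggested by the characterization of the normal law in Kac (1939). Lemma 8 reads a covariance as the response to a unit force, as in network theory. The use of an endomorphism of the real field in Theorem 1 follows the proof of the fundamental theorem of projective geometry.

The paper is organized as follows. Section 2 defines beliefs and calculi in variable space, and Section 3 studies combination with linear equations. Section 4 constructs a covariance from the displacement of estimates in configuration space. Section 5 derives the sweep formulas, and Section 6 proves the characterization.

## 2. REPRESENTATION IN VARIABLE SPACE

Let $U$ be an infinite-dimensional real vector space, whose elements we call variables. A *subspace* always means a finite-dimensional subspace, and two subspaces are *disjoint* if they meet only in 0. A *configuration* is a linear functional on $U$. Functionals given on a subspace are extended to $U$ when convenient.

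A Gaussian belief function $(C,B,L,\pi,E)$ consists of subspaces $C\subseteq B\subseteq L$, an inner product $\pi$ on $B/C$, and a linear functional $E$ on $B$. We replace $\pi$ by a more general object.

A *system of shapes* assigns a set $S(F)$ to every finite-dimensional real vector space $F$, and a restriction map $j^*:S(F)\to S(F')$ to every injective linear map $j:F'\to F$. We require that $\mathrm{id}^*=\mathrm{id}$, that $(jk)^*=k^*j^*$, that $S(0)$ has one element, and that shapes are *symmetric*: $(-\mathrm{id})^*=\mathrm{id}$.

Inner products form such a system. So do the symmetric laws of random points, or of random compact sets, in the dual space $F^*$. Our main example is the system of *error bars*, in which $S(F)$ consists of all continuous functions $\sigma$ on $F$ such that

$$\sigma(\lambda V)=|\lambda|\,\sigma(V),\qquad \sigma(V)>0\ \text{ for } V\ne0.$$

The triangle inequality is not assumed.

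A *belief* is a quintuplet $a=(C,B,L,\sigma,E)$, where $C\subseteq B\subseteq L$ are subspaces, $\sigma\in S(B/C)$, and $E\in B^*$. We call these the certainty space, belief space, label, shape and estimate, and we write $C_a$, $B_a$ and so on when necessary. An error-bar belief reports $E(V)\pm\sigma(V)$ for $V\in B$, and has no opinion about other variables. It is *Gaussian* if $\sigma(V)^2=\pi(V,V)$ for an inner product $\pi$ on $B/C$.

For $M\subseteq L$, the marginal $a^{\downarrow M}$ has the spaces $C\cap M$, $B\cap M$ and $M$. Its estimate is the restriction of $E$, and its shape is the restriction of $\sigma$ along $(B\cap M)/(C\cap M)\to B/C$.

A belief with $C=B$ is an *equation*. We write $\delta(M,x)$ for the equation with $C=B=M$ and $E=x|_M$, and $\delta(X=x)$ when $M$ is spanned by one variable $X$. An equation with $B=0$ is *vacuous*. A configuration is a *mark* of $a$ if it agrees with $E$ on $C$, and a *center* of $a$ if it agrees with $E$ on $B$. Two beliefs are *compatible* if they have a common mark, that is, if $E_a=E_b$ on $C_a\cap C_b$.

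**Definition.** A *calculus* is a set $\Phi$ of beliefs together with a partial operation $\otimes$. The set contains all equations and is closed under marginalization. The combination $a\otimes b$ is defined exactly when $a,b\in\Phi$ are compatible, and it is a member of $\Phi$ with label $L_a+L_b$. The following conditions hold:

(A0) Combination with a vacuous belief changes only the label.

(A1) $a\otimes b=b\otimes a$ and $(a\otimes b)\otimes c=a\otimes(b\otimes c)$, where either side is defined if the other is.

(A2) $(a^{\downarrow M})^{\downarrow N}=a^{\downarrow N}$ for $N\subseteq M\subseteq L_a$.

(A3) $(a\otimes b)^{\downarrow L_a}=a\otimes b^{\downarrow L_a\cap L_b}$ for compatible $a$ and $b$.

Conditions (A1)–(A3) are the Shafer-Shenoy axioms, and (A2) is automatic here. The convention in (A1) amounts to treating total conflict as an absorbing element. By Theorems 2 and 5 of Liu (1995), the Gaussian belief functions with Dempster's rule form a calculus. In that calculus, either side of the associative law is defined exactly when the three beliefs have a common mark.

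From now on, $(\Phi,\otimes)$ is a calculus. Every belief in $\Phi$ is the combination of its marginal on $B$ with a vacuous belief. By (A0) and (A1), changing the labels of $a$ and $b$ therefore changes only the label of $a\otimes b$. We suppress labels, and define $a^{\downarrow M}$ for any $M$ by first enlarging the label. Taking the smallest labels, and then giving $a$ the label $M$ in (A3), we obtain

$$B_{a\otimes b}\subseteq B_a+B_b,\qquad (a\otimes b)^{\downarrow M}=a\otimes b^{\downarrow M}\quad\text{if } B_a\subseteq M.\tag{1}$$

Call $a$ and $b$ *disjoint* if their belief spaces are disjoint. In this case, two applications of (1) give

$$(a\otimes b)^{\downarrow M+N}=a^{\downarrow M}\otimes b^{\downarrow N}\qquad(M\subseteq B_a,\ N\subseteq B_b).\tag{2}$$

In particular, $a$ and $b$ are marginals of $a\otimes b$. Hence $a\otimes b$ has belief space $B_a+B_b$, and its estimate extends $E_a$ and $E_b$.

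## 3. COMBINATION WITH LINEAR EQUATIONS

Nothing has been assumed about the effect of combining a belief with an equation. We first show that certainties are respected.

**Lemma 1.** The marks of $a\otimes b$ are the common marks of $a$ and $b$.

*Proof:* Choose $M$ containing $B_a$ and $B_b$, and put $d_t=\delta(M,t)$. If $B_c\subseteq M$, then $c\otimes d_t$ is defined exactly when $t$ is a mark of $c$. Suppose it is defined. If $t'$ differs from $t$ on $M$, then $d_t\otimes d_{t'}$ is undefined, and so is $(c\otimes d_t)\otimes d_{t'}$. Thus every mark of $c\otimes d_t$ agrees with $t$ on $M$, which forces $c\otimes d_t=d_t$.

Consequently, $a\otimes(b\otimes d_t)$ is defined exactly when $t$ is a mark of both $a$ and $b$. On the other hand, $(a\otimes b)\otimes d_t$ is defined exactly when $t$ is a mark of $a\otimes b$. Now apply (A1). ∎

It follows that $C_{a\otimes b}=C_a+C_b$, with the values given by $a$ and $b$. By (1), equations combine by conjunction.

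Suppose that $D$ and $N$ are disjoint, $D\subseteq C_c$, and $B_c\subseteq N+D$. Then $B_c=(B_c\cap N)+D$ and $C_c=(C_c\cap N)+D$, and the map $(B_c\cap N)/(C_c\cap N)\to B_c/C_c$ is an isomorphism. So *$c$ is determined by $c^{\downarrow N}$ and $E_c|_D$*. By Lemma 1 and (2),

$$c=c^{\downarrow N}\otimes\delta(D,E_c).\tag{3}$$

In particular, $c$ is unchanged by combination with an equation of which it is already certain.

Let $g=(\gamma,u)$, where $\gamma:M\to M'$ is an isomorphism of subspaces and $u\in M^*$. If $B_a\subseteq M$, the *transport* $ga$ is the belief with spaces $\gamma C_a$ and $\gamma B_a$, with the shape carried over by $\gamma$, and with estimate

$$E_{ga}(\gamma V)=E_a(V)+u(V).$$

Transport commutes with marginalization and preserves compatibility. It is a *translation* if $\gamma=\mathrm{id}$. We write $\gamma a$ when $u=0$.

**Lemma 2.** $\Phi$ is closed under transport, and $g(a\otimes b)=ga\otimes gb$.

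*Proof:* We may assume that $M$ and $M'$ are disjoint, since otherwise $g$ factors through a subspace disjoint from both. Let $\delta_g$ be the equation stating that $\gamma V-V=u(V)$ for all $V\in M$. Its belief space is a complement of both $M$ and $M'$ in $M+M'$.

If $c$ is certain of $\delta_g$, then $V$ and $\gamma V$ are congruent modulo $C_c$, and $E_c(\gamma V-V)=u(V)$. Hence $c^{\downarrow M'}=g(c^{\downarrow M})$. By Lemma 1 this applies to $c=a\otimes\delta_g$, whose marginal on $M$ is $a$ by (1). Therefore $ga=(a\otimes\delta_g)^{\downarrow M'}\in\Phi$.

The belief $ga\otimes\delta_g$ is also certain of $\delta_g$, and it has the same marginal on $M'$. So it equals $a\otimes\delta_g$. Applying this to both $a$ and $b$, we get

$$(a\otimes b)\otimes\delta_g=(a\otimes gb)\otimes\delta_g=(ga\otimes gb)\otimes\delta_g.$$

Marginalizing the two ends to $M'$ gives the result. ∎

For disjoint $M$ and $M'$, marginalizing to $M$ instead gives

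$$a\otimes b=\big((a\otimes gb)\otimes\delta_g\big)^{\downarrow M}.\tag{4}$$

**Lemma 3.** A common center of $a$ and $b$ is a center of $a\otimes b$.

*Proof:* The *reflection in $t$* is the transport $(-\mathrm{id},-2t)$. Since shapes are symmetric, it replaces $E$ by $2t-E$ and changes nothing else. So it fixes a belief exactly when $t$ is a center. Apply Lemma 2. ∎

**Lemma 4.** Let $b\in\Phi$, and let $M\subseteq B_b$ be disjoint from $C_b$. For $x\in M^*$, put $b^x=b\otimes\delta(M,x)$. Then $b^x$ has belief space $B_b$ and certainty space $C_b+M$. Its shape does not depend on $x$, and its estimate $E^x$ satisfies

$$E^{x+h}+E^{x-h}=2E^x\qquad(x,h\in M^*).\tag{5}$$

*Proof:* The certainty space is given by Lemma 1. Let $\gamma$ map $B=B_b$ isomorphically onto a disjoint subspace. Fix $x$, and let $d$ be the equation stating that $V+\gamma V=2x(V)$ for $V\in M$. The combination $p=b\otimes\gamma b\otimes d$ is defined because $M\cap C_b=0$.

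By Lemma 2, the map exchanging $V$ and $\gamma V$ for $V\in B$ fixes $p$. Averaging a center of $p$ with its image, we obtain a center $t$ with $t(V)=t(\gamma V)$. Since $p$ is certain of $d$, we have $t=x$ on $M$. Moreover,

$$p\otimes\delta(M,x+h)=b^{x+h}\otimes\gamma(b^{x-h}),$$

and the marginal of this belief on $B$ is $b^{x+h}$. Reflection in $t$ fixes $p$ and sends $\delta(M,x+h)$ to $\delta(M,x-h)$. It therefore sends $b^{x+h}$ to $b^{x-h}$. These two beliefs have the same belief space and shape, and their estimates add up to $2t$. Since $x$ and $h$ are arbitrary, all the $b^x$ share one belief space and one shape. Taking $h=0$ identifies $t$ with $E^x$ on that space, which proves (5).

Suppose some $Y\in B$ lies outside this common belief space. Then $Y\notin C_b$. Put $y=E_b(Y)$, let $f_0$ be the marginal of $b$ on the span of $Y$, and let $f$ be its translate with estimate $y+2$. Reflection in $y+1$ exchanges $f_0$ and $f$, so $f_0\otimes f$ is either vacuous or has estimate $y+1$. By (1), it is a marginal of $b\otimes f$. In either case, $b\otimes f$ has a center $t'$ with $t'(Y)=y+1$.

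Put $x'=t'|_M$. By Lemma 3, $t'$ is a center of $b\otimes f\otimes\delta(M,x')=b^{x'}\otimes f$. But $b^{x'}$ has no opinion about $Y$, so the marginal of this combination on the span of $Y$ is $f$. Hence $t'(Y)=y+2$, a contradiction. ∎

We call the passage from $b$ to $b\otimes\delta(X=x)$, for $X\in B_b\setminus C_b$, an *observation*.

**Lemma 5.** Every combination $a\otimes b$ can be carried out by a sequence of transports, combinations of disjoint beliefs, observations and marginalizations. The sequence depends only on $C_a,B_a,C_b,B_b$. Furthermore, $B_{a\otimes b}=B_a+B_b$.

*Proof:* Use (4) with $M=B_a+B_b$ and $u=0$. Then $a$ and $gb$ are disjoint. Write $\delta_g$ as a conjunction of equations $\delta(W=0)$, and add them one at a time. If the current belief is certain about $W$, nothing changes. If it has no opinion about $W$, the step combines disjoint beliefs. Otherwise the step is an observation.

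In each case, the span of $W$ is added to both the certainty space and the belief space. The last belief space is thus $B_a+\gamma B_b+\{\gamma V-V:V\in M\}$, which meets $M$ in $B_a+B_b$. ∎

## 4. REPRESENTATION IN CONFIGURATION SPACE

Assume from now on that $\Phi$ contains a belief that is not an equation. Call $b\in\Phi$ *plain* if $C_b=0$ and $E_b=0$. Any belief becomes plain when it is marginalized to a complement of $C$ in $B$ and then translated. Marginals and disjoint combinations of plain beliefs are plain.

We represent a plain belief by the configurations to which exact information can move its estimate. For $M\subseteq B_b$, in the notation of Lemma 4, let

$$R_b(M)=\{E^x:x\in M^*\}\subseteq B_b^*.$$

We write $R_b(X)$ and $R_b(X,Y)$ when $M$ is spanned by the variables shown, and omit $b$ when it is clear.

**Lemma 6.** For plain beliefs, the following hold.

(i) $R_b(M)$ is an additive group, and restriction to $M$ maps it bijectively onto $M^*$.

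(ii) If $M\subseteq N\subseteq B_b$, then $R_b(M)\subseteq R_b(N)$.

(iii) If $M\subseteq N\subseteq B_b$, then $R_{b^{\downarrow N}}(M)$ consists of the restrictions to $N$ of the elements of $R_b(M)$.

(iv) $R_{\gamma b}(\gamma M)=\{t\gamma^{-1}:t\in R_b(M)\}$.

(v) If $a$ and $c$ are disjoint, $M\subseteq B_a$ and $N\subseteq B_c$, then $R_{a\otimes c}(M+N)=R_a(M)\times R_c(N)$.

*Proof:* Lemma 3 gives $E^0=0$, so (5) makes $x\mapsto E^x$ additive. Lemma 1 gives $E^x|_M=x$. This proves (i). If $t=E^x$, then by Lemma 3, $t$ is a center of $b^x\otimes\delta(N,t)=b\otimes\delta(N,t)$. This proves (ii). Part (iii) follows from (1), and (iv) from Lemma 2. For (v), note that $a\otimes c\otimes\delta(M,x)\otimes\delta(N,y)$ is the disjoint combination $a^x\otimes c^y$. ∎

The *shape of a variable* $W\neq0$ in a plain belief is the element of $S(\mathbb R)$ obtained by restriction along $\lambda\mapsto\lambda W$. Let $\mathcal A$ be the nonempty set of shapes that arise in this way. For $\alpha\in\mathcal A$ and any variable $X\ne0$, Lemma 2 provides a plain belief $\alpha[X]\in\Phi$ on the span of $X$ in which $X$ has shape $\alpha$. For linearly independent $X$ and $Y$, define

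$$\Gamma(\alpha,\beta)=\{(t(X),t(Y)):t\in R_{\alpha[X]\otimes\beta[Y]}(X+Y)\}.$$

This subgroup of $\mathbb R^2$ does not depend on the choice of $X$ and $Y$, and it contains exactly one pair with any given sum. It records how a discrepancy is divided between two sources. Exchanging the coordinates gives $\Gamma(\beta,\alpha)$.

**Lemma 7.** (i) Let $a$ and $c$ be disjoint plain beliefs, and let the nonzero variables $W\in B_a$ and $Z\in B_c$ have shapes $\alpha$ and $\beta$. Then $t\mapsto(t(W),t(Z))$ maps $R_{a\otimes c}(W+Z)$ bijectively onto $\Gamma(\alpha,\beta)$. The restriction of each such $t$ to $B_a$ lies in $R_a(W)$.

(ii) Let $f$ be the translate of $\beta[X]$ with estimate $d$, and let $x$ be the estimate of $X$ in $\alpha[X]\otimes f$. Then $(x,d-x)\in\Gamma(\alpha,\beta)$.

*Proof:* The bijection follows from (2) and Lemma 6(i),(iii). The statement about restrictions follows from Lemma 6(ii),(v). For (ii), apply (4) with $\gamma X=-Y$ and $u(X)=-d$. Then $gf=\beta[Y]$, by the symmetry of shapes, and $\delta_g=\delta(X+Y=d)$. ∎

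Call the calculus *responsive* if both coordinate projections $\Gamma(\alpha,\beta)\to\mathbb R$ are bijective for all $\alpha,\beta\in\mathcal A$. We will verify this property under the hypotheses of each theorem.

In a responsive calculus, fix a reference shape $\varepsilon\in\mathcal A$. Given a plain belief $b$ and $W\in B_b$, choose $Z\notin B_b$. There is exactly one $t\in R_{b\otimes\varepsilon[Z]}(W+Z)$ with $t(Z)=1$. This follows from Lemma 7(i) if $W\ne0$, and from Lemma 6(v) if $W=0$. Define

$$\rho_b(W)=t|_{B_b},\qquad \pi_b(V,W)=\rho_b(W)(V),\qquad v_b(W)=\pi_b(W,W).$$

By Lemma 6(iv), these do not depend on $Z$.

**Lemma 8.** In a responsive calculus, the following hold for plain beliefs.

(i) $\rho_b(W)\in R_b(W)$. If $W\ne0$, then $v_b(W)$ is nonzero and depends only on the shape of $W$.

(ii) Marginalization restricts $\pi_b$, and $\pi_{\gamma b}(\gamma V,\gamma W)=\pi_b(V,W)$. For disjoint $a$ and $c$, the function $\pi_{a\otimes c}$ vanishes on $B_a\times B_c$ and on $B_c\times B_a$.

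(iii) $\rho_b(W_1+W_2)=\rho_b(W_1)+\rho_b(W_2)$.

*Proof:* We have $\rho_b(0)=0$. If $W\neq0$ has shape $\alpha$, then Lemma 7(i) gives $\rho_b(W)\in R_b(W)$ and $(v_b(W),1)\in\Gamma(\alpha,\varepsilon)$. Responsiveness now gives (i). Part (ii) follows from Lemma 6(iii)–(v).

For (iii), we may assume that $W_1$ and $W_2$ are nonzero. Write $B=B_b$, and choose $Z_1,Z_2$ linearly independent modulo $B$. Put

$$c=b\otimes\varepsilon[Z_1]\otimes\varepsilon[Z_2],\qquad Y_i=W_i+Z_i,\qquad G=R_c(Y_1,Y_2).$$

Write functionals on $B_c$ as $(t,z_1,z_2)$, where $t\in B^*$ and $z_i$ is the value at $Z_i$.

*We claim that an element $q\in G$ with $z_1=z_2=0$ is zero.* Let $q_1\in R_c(Y_1)$ agree with $q$ at $Y_1$. By Lemma 6(v), $q_1(Z_2)=0$. So $k=q-q_1$ lies in $G$ and vanishes at $Y_1$ and $Z_2$. With $d=k(Y_2)$, it is the estimate of

$$c\otimes\delta(Y_1=0)\otimes\delta(Y_2=d).$$

By (1), the marginal of this belief on the span of $B$ and $Z_2$ is $b'\otimes\varepsilon[Z_2]\otimes\delta(Y_2=d)$, where

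$$b'=\big(b\otimes\varepsilon[Z_1]\otimes\delta(Y_1=0)\big)^{\downarrow B}.$$

By Lemmas 3 and 4, $b'$ is plain and has belief space $B$. If $\alpha'$ is the shape of $W_2$ in $b'$, Lemma 7(i) gives $(d,0)=(k(W_2),k(Z_2))\in\Gamma(\alpha',\varepsilon)$. Responsiveness gives $d=0$, and so $k=0$ by Lemma 6(i). Thus $q=q_1\in R_c(W_1+Z_1)$. Since $q(Z_1)=0$, responsiveness gives $q(W_1)=0$, and hence $q=0$. This proves the claim.

By Lemma 6(ii),(v), the group $G$ contains $(\rho_b(W_1),1,0)$ and $(\rho_b(W_2),0,1)$. It therefore contains $(\rho_b(W_1)+\rho_b(W_2),1,1)$.

Now put $W=W_1+W_2$. The subgroup $R_c(W+Z_1+Z_2)$ of $G$ has an element $(t,z_1,z_2)$ with $z_1+z_2=2$. This follows from responsiveness, applied to $W$ and $Z_1+Z_2$, or from Lemma 6(i) if $W=0$. Exchanging $Z_1$ and $Z_2$ fixes this element, by Lemma 6(i),(iv), so $z_1=z_2=1$. The element also lies in $R_c(W+Z_1,Z_2)$, so $t=\rho_b(W)$ by Lemma 6(v). Hence $(\rho_b(W),1,1)\in G$, and the claim gives (iii). ∎

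Thus $\pi_b$ is linear in its first argument and additive in its second. In particular, for integers $k$,

$$v_b(kW)=k^2v_b(W),\qquad v_b(V+W)+v_b(V-W)=2v_b(V)+2v_b(W).\tag{6}$$

## 5. COMBINATION IN TERMS OF SWEEP OPERATORS

Consider two beliefs with $C=0$ whose belief space is the span of one variable $X$. By Lemma 5, their combination has an estimate of $X$. We say that a calculus has the *betweenness property* if this estimate lies strictly between the two original estimates whenever they differ.

**Theorem 1.** Let $(\Phi,\otimes)$ be a calculus, for any system of shapes, that contains a belief other than an equation and has the betweenness property. Then each $b\in\Phi$ carries a bilinear form $\pi_b$ on $B_b/C_b$, determined by its shape, with $\pi_b(V,V)>0$ for $V\notin C_b$. These forms have the following properties.

(i) Marginalization restricts the form, and transport carries it along.

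(ii) For disjoint $a$ and $b$, the form $\pi_{a\otimes b}$ is block diagonal with blocks $\pi_a$ and $\pi_b$, and $E_{a\otimes b}$ extends $E_a$ and $E_b$.

(iii) The observation $X=x$ changes $(\pi,E)$ to $(\pi',E')$, where

$$E'(V)=E(V)+\frac{\pi(V,X)}{\pi(X,X)}\big(x-E(X)\big),\qquad \pi'(V,W)=\pi(V,W)-\frac{\pi(V,X)\,\pi(X,W)}{\pi(X,X)}.\tag{7}$$

The data $(C,B,\pi,E)$ of any combination $a\otimes b$ are determined, through these formulas, by those of $a$ and $b$. If $\pi_a$ and $\pi_b$ are symmetric, the result is their combination as Gaussian belief functions by Dempster's rule.

*Proof:* We use two standard facts: an additive real function that is bounded on an interval is linear, and the identity is the only nonzero ring endomorphism of $\mathbb R$ (Aczél 1966).

Write $\Gamma(\alpha,\beta)=\{(\kappa(d),d-\kappa(d)):d\in\mathbb R\}$, where $\kappa$ is additive. By Lemma 7(ii) and betweenness, $0<\kappa(d)<d$ for $d>0$. So $\kappa$ is linear, and $\Gamma(\alpha,\beta)$ is a line of positive slope. The calculus is therefore responsive, and $v(W)>0$ for every nonzero variable $W$ in a plain belief.

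*Homogeneity.* In $\alpha[X]\otimes\beta[Y]$, the functional $\rho(\lambda X+\lambda Y)$ lies in $R(X+Y)$. By Lemma 8, this says that

$$\big(\pi(X,\lambda X),\ \pi(Y,\lambda Y)\big)\in\Gamma(\alpha,\beta)\qquad(\lambda\in\mathbb R).$$

The case $\lambda=1$ shows that this line passes through $(v(X),v(Y))$. Hence the ratio $J(\lambda)=\pi(X,\lambda X)/v(X)$ is the same for all shapes, and so for all nonzero variables in all plain beliefs. The function $J$ is additive, and $J(1)=1$. Applying the identity $v(\lambda X)=\lambda J(\lambda)v(X)$ twice shows that $J$ is multiplicative. Thus $J$ is the identity, and $v(\lambda X)=\lambda^2v(X)$.

*Bilinearity.* In a plain belief, put $P(V,W)=\pi(V,W)+\pi(W,V)$. For rational $r$,

$$0\le v(V+rW)=v(V)+rP(V,W)+r^2v(W).$$

So $P(V,W)^2\le4v(V)v(W)$. The additive function $\lambda\mapsto P(V,\lambda W)$ is therefore bounded on $[0,1]$, and hence linear. It follows that

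$$\pi(V,\lambda W)=P(V,\lambda W)-\lambda\pi(W,V)=\lambda\pi(V,W).$$

*Observation.* Let $b$ be plain and $0\ne X\in B_b$. The group $R_b(X)$ contains every $\rho(\lambda X)=\lambda\rho(X)$. By Lemma 6(i), the estimate after observing $X=x$ is $x\rho(X)/\pi(X,X)$. This is the first formula in (7).

By Lemma 4, the new shape does not depend on $x$, so consider $b^0=b\otimes\delta(X=0)$. Let $N$ be a complement of the span of $X$ in $B_b$. Then $b'=(b^0)^{\downarrow N}$ is plain. For $W\in N$, the group $R_{b\otimes\varepsilon[Z]}(X,W+Z)$ contains $(\rho_b(W),1)$ and every $(\lambda\rho_b(X),0)$. So it contains

$$q=\Big(\rho_b(W)-\frac{\pi(X,W)}{\pi(X,X)}\rho_b(X),\ 1\Big).$$

Since $q(X)=0$, this is the estimate of $b^0\otimes\varepsilon[Z]\otimes\delta(W+Z=d)$ for some $d$. Marginalizing to the span of $N$ and $Z$, and using $q(Z)=1$, we obtain $\rho_{b'}(W)=q|_N$. This is the second formula in (7) for $V,W\in N$.

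*General beliefs.* For any $b\in\Phi$, choose a complement $F$ of $C_b$ in $B_b$. Translate $b^{\downarrow F}$ to a plain belief, and transfer its form to $B_b/C_b$. By Lemma 8(ii), the result depends only on the shape of $b$ and is carried along by transport.

For marginalization to $M$, choose $F$ to contain a complement of $C_b\cap M$ in $B_b\cap M$, and apply Lemma 8(ii). For (ii), use the sum of the complements chosen for $a$ and $b$, together with (2), Lemma 2 and Lemma 8(ii). For (iii), choose $F$ to contain $X$. By (1) and Lemma 2, the plain case gives $E'$ on $F$, and gives $\pi'$ on a complement of the span of $X$ in $F$. Both formulas extend to $B_b$, because $E'=E$ on $C_b$, and both sides of the second formula vanish when either argument lies in the span of $C_b$ and $X$.

Finally, Lemma 5 reduces every combination to the steps covered by (i)–(iii). That lemma also applies, with the same sequence of steps, to Gaussian belief functions under Dempster's rule. There, disjoint combination is the independent product and observation is Gaussian conditioning (Liu 1995, Theorem 2). So for symmetric forms the two computations agree at every step. ∎

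The formulas (7) are those of a sweep on $X$, or of the measurement update in the Kalman filter. We do not assert that $\pi_b$ is always symmetric. It is symmetric when $B_b/C_b$ has dimension at most one, and hence for everything obtained from such beliefs by combination and marginalization. So in a linear model built from equations and beliefs about single variables, each shape influences the estimates only through one number, which acts as its variance.

**Example 1.** Let a shape be a pair of inner products. Combine the first, together with the estimate, by Dempster's rule. Combine the second by Dempster's rule with zero means. This is a calculus with the betweenness property. Thus the shapes in Theorem 1 may contain information beyond $\pi_b$. The next section shows that error bars cannot.

## 6. LOCAL COMPUTATION OF ESTIMATES WITH ERROR BARS

We now take the system of error bars. Betweenness is no longer assumed.

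**Theorem 2.** Let $(\Phi,\otimes)$ be a calculus of error-bar beliefs that contains a belief other than an equation. Then $\Phi$ is the set of all Gaussian belief functions, with $\sigma$ as standard deviation, and $\otimes$ is Dempster's rule.

*Proof:* Identify the shape of a variable $W$ with the positive number $\sigma(W)$. Rescaling a variable shows that $\mathcal A=(0,\infty)$.

*Addition of errors.* In the belief $1[X]\otimes1[Y]$, define

$$\alpha\circ\beta=\sigma(\alpha X+\beta Y)\qquad(\alpha,\beta\ge0).$$

This operation is continuous and homogeneous of degree one, and 0 is neutral for it. If $W$ and $Z$ belong to disjoint plain beliefs, then (2) and Lemma 2 give $\sigma(W+Z)=\sigma(W)\circ\sigma(Z)$ in their combination. So $\circ$ is commutative and associative, by (A1). Also, $\alpha\circ\eta=\eta\,((\alpha/\eta)\circ1)\to\infty$ as $\eta\to\infty$. By continuity,

$$\text{if } 0\le\alpha<\alpha', \text{ then } \alpha'=\alpha\circ\eta \text{ for some } \eta>0.\tag{8}$$

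Let $c_k=1\circ\cdots\circ1$, with $k$ terms. Permuting the variables preserves the belief $\eta[X_1]\otimes\cdots\otimes\eta[X_{k+l}]$ and the sum of the $X_i$. By Lemma 6(i),(iv), each element of $R(X_1+\cdots+X_{k+l})$ has equal coordinates. Lemma 7(i) then gives

$$\Gamma(c_k\eta,\,c_l\eta)=\{(kx,lx):x\in\mathbb R\}.$$

Comparing $(k,l)=(1,1)$ with $(2,1)$ shows that $c_2\ne1$. Since $c_{2^j}=c_2^{\,j}$, the ratios $c_k/c_l$ are unbounded. Call these ratios *good*. When $\alpha/\beta$ is good, $\Gamma(\alpha,\beta)$ is a line of positive slope.

*Responsiveness.* By symmetry, it suffices to treat the second coordinate projection of each $\Gamma(\alpha,\beta)$.

Choose $\alpha'>\alpha$ with $\alpha'/\beta$ good, and write $\alpha'=\alpha\circ\eta$. Work in $\alpha[X]\otimes\eta[X']\otimes\beta[Y]$. By Lemma 7(i), applied to $X+X'$ and $Y$, for every real $y$ there is $t\in R(X+X'+Y)$ with $t(Y)=y$. By the same lemma, applied to $X+Y$ and $X'$, the restriction of $t$ to the span of $X$ and $Y$ lies in $R(X+Y)$. So $(t(X),y)\in\Gamma(\alpha,\beta)$, and the projection is onto.

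Next suppose that $(x,0)\in\Gamma(\alpha,\beta)$. Choose $\beta'<\beta$ with $\alpha/\beta'$ good, and write $\beta=\beta'\circ\eta$. In $\alpha[X]\otimes\beta'[Y]\otimes\eta[Y']$, there is $t\in R(X+Y+Y')$ with $t(X)=x$ and $t(Y+Y')=0$. Its restriction to the span of $Y$ and $Y'$ lies in $R(Y+Y')$, and is therefore zero by Lemma 6(i). Its restriction to the span of $X$ and $Y$ lies in $R(X+Y)$, so $(x,0)\in\Gamma(\alpha,\beta')$. Hence $x=0$, and the projection is one-to-one.

*Every belief is Gaussian.* We may now apply Lemma 8, with reference shape $\varepsilon=1$. It gives a function $h$ on $[0,\infty)$ such that $v(W)=h(\sigma(W))$ in every plain belief, and

$$h(\alpha\circ\beta)=h(\alpha)+h(\beta),\qquad h(\eta)\ne0\ \text{ for }\eta>0.$$

By (8), $h$ is one-to-one. If $k,l,m$ are positive integers with $k^2+l^2=m^2$, then (6) gives

$$h(k\circ l)=(k^2+l^2)\,h(1)=h(m),$$

so $k\circ l=m$. The ratios $k/l$ in such triples are dense in $(0,\infty)$. By homogeneity and continuity,

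$$\alpha\circ\beta=\sqrt{\alpha^2+\beta^2}.\tag{9}$$

The second identity in (6) says that $h$ takes the same value at $\sigma(V+W)\circ\sigma(V-W)$ and at $\sigma(V)\circ\sigma(V)\circ\sigma(W)\circ\sigma(W)$. Since $h$ is one-to-one, (9) gives

$$\sigma(V+W)^2+\sigma(V-W)^2=2\sigma(V)^2+2\sigma(W)^2.$$

A continuous function satisfying this parallelogram law is a quadratic form, by the argument of Jordan and von Neumann (1935). So $\sigma^2$ comes from an inner product $\langle\cdot,\cdot\rangle$. Thus every plain belief is Gaussian, and hence so is every belief in $\Phi$.

*Every Gaussian belief function occurs.* Given one, choose an orthonormal basis $X_1,\dots,X_n$ of a complement of $C$ in $B$. By (9), the belief $1[X_1]\otimes\cdots\otimes1[X_n]$ has the required error function on this complement. Translate it, and combine it with $\delta(C,E)$. As in (3), the result is the given belief function.

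*The rule is Dempster's.* Let $b$ be plain and $0\ne W\in B_b$. The linear map that fixes $W$ and negates its orthogonal complement preserves $b$. By Lemma 6(i),(iv), every element of $R_b(W)$ vanishes on that complement. Hence $R_b(W)$ consists of the multiples of $\langle\cdot,W\rangle$.

Applied to $X+Y$ in $\alpha[X]\otimes\beta[Y]$, this shows that $\Gamma(\alpha,\beta)$ is the line through $(\alpha^2,\beta^2)$. By Lemmas 2 and 7(ii), the calculus has the betweenness property. Taking $\beta=1$ gives $v(W)=\sigma(W)^2$. Since $\rho_b(W)\in R_b(W)$, it follows that $\rho_b(W)=\langle\cdot,W\rangle$. So the form $\pi_b$ of Theorem 1 is the covariance of $b$. It is symmetric, and Theorem 1 identifies $\otimes$ with Dempster's rule. ∎

Shenoy and Shafer label their valuations by sets of variables, whereas we have followed Liu in allowing all subspaces. The weaker requirement is enough. Fix a basis of $U$, and call a subspace a *coordinate subspace* if it is spanned by basis variables.

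**Corollary 1.** Theorems 1 and 2 remain true when only coordinate subspaces are allowed as labels, the spaces $C$ and $B$ being arbitrary as before.

*Proof:* Suppress labels as in Section 2, using the smallest coordinate label of each belief. For a coordinate subspace $N$, three facts hold: $\Phi$ is closed under marginalization to $N$; the inclusions $B_a,B_b\subseteq N$ imply $B_{a\otimes b}\subseteq N$; and $(a\otimes b)^{\downarrow N}=a\otimes b^{\downarrow N}$ when $B_a\subseteq N$. Together with (A1), they suffice for the proof of Lemma 1, and for the proof of Lemma 2 for transports between coordinate subspaces.

Now let $N$ be any subspace. Choose a coordinate subspace containing $N$, $B_a$ and $B_b$, and an automorphism of it that maps $N$ onto a coordinate subspace. Transport by this automorphism proves the three facts for $N$. Restoring all labels therefore produces a calculus. ∎

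**Corollary 2.** None of the following families admits a rule of combination that makes it a calculus: all centrally symmetric convex sets, all zonotopes, or all symmetric stable laws of a fixed index $0<p<2$ with arbitrary centers. Moreover, in a calculus of error-bar beliefs, $a\otimes a=a$ holds only when $a$ is an equation.

*Proof:* A compact convex set in $B^*$ that is symmetric about $E$ is the error-bar belief whose $\sigma$ is its support function about $E$. A stable law on $B^*$ with characteristic function $\exp(iE(V)-\sigma(V)^p)$ is the error-bar belief with that $\sigma$. In both cases, restriction is the usual marginalization. Each family contains a belief whose $\sigma^2$ is not quadratic, which Theorem 2 excludes. Under Dempster's rule, $a\otimes a$ has error function $\sigma/\sqrt2$. ∎

In particular, no extension of covariance intersection to all Gaussian belief functions can form a calculus, since that rule is idempotent. Nor can a rule whose output ellipsoid always contains the intersection of its inputs.

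**Example 2.** The possibility of different estimates is essential. Admit only homogeneous equations and beliefs with $E=0$ whose error function is a seminorm. These are the origin-symmetric closed convex sets. They satisfy (A0)–(A3) under intersection and projection, and the errors of separate variables add linearly. By Theorem 2, this system has no extension to a calculus of error-bar beliefs.
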